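# The cost of never overshooting the nearest minimizer in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The strongly convergent proximal bundle method of van Ackooij, Bello Cruz and de Oliveira keeps its stability centers in the ball whose diameter joins the initial point to the nearest minimizer, but it may call the oracle outside this ball. We ask what it costs to keep *every* oracle call within distance $\delta$ of the ball when the optimal value is unknown. We consider deterministic first-order methods for unconstrained convex problems in an infinite-dimensional Hilbert space, with a minimizer within distance $R$ of the initial point. For small $\delta/R$ and small tolerance $\varepsilon$, we determine the worst-case number of calls up to constant factors: (i) for $L$-Lipschitz functions it is $(LR/\varepsilon)^2(R/\delta)^{3/2}$; (ii) for functions with $L$-Lipschitz gradient it is $\min\{LR^2/\varepsilon,\sqrt{LR^3/(\varepsilon\delta)}\}$, so a method that never overshoots cannot be accelerated; (iii) one formula covers these two cases and all Hölder classes between them. The upper bounds are attained by a bundle method with two cuts.

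**Keywords** Convex optimization, Bundle method, Oracle complexity, Minimal norm solution, Acceleration

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$f_*:=\min_{x\in\mathcal H}f(x),\tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R$ is convex and continuous, with nonempty solution set $\mathcal S_*$. An oracle called at $x$ returns $f(x)$ and one subgradient. We assume that, for some $\nu\in[0,1]$ and $L>0$,

$$f(y)\le f(x)+\langle g,y-x\rangle+\frac{L}{1+\nu}\|y-x\|^{1+\nu}\quad\text{for all }x,y\in\mathcal H,\ g\in\partial f(x).\tag{2}$$

For $\nu=0$ this is Lipschitz continuity of $f$, up to a factor 2 in the constant. For $\nu=1$ it is $L$-Lipschitz continuity of $\nabla f$.

Given an initial point $x_0$, write $x_*=P_{\mathcal S_*}(x_0)$ and $D=\|x_*-x_0\|$. For $\delta\ge0$ let

$$\mathbb B_\delta:=B\Big[\frac{x_0+x_*}{2},\frac D2+\delta\Big]\subseteq B[x_0,D+\delta].$$

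The method of van Ackooij, Bello Cruz and de Oliveira [1] keeps its stability centers in $\mathbb B_0$, although it knows neither $D$ nor $f_*$. Its trial points have no such guarantee. In the unit-commitment application of [1] the variables are prices, to be kept close to a reference signal, and each oracle call submits a price vector to the production units. This suggests a question: *can all oracle calls be kept in the ball, or near it, and at what cost?*

To state the answer, let $R$ be an upper bound on $D$, let $\varepsilon$ be the tolerance on $f-f_*$, and put

$$\kappa:=\frac{LR^{1+\nu}}{\varepsilon},\qquad \theta:=\min\Big\{1,\frac\delta R+\kappa^{-1/\nu}\Big\},\qquad \mathcal C:=\kappa^{\frac{2}{1+3\nu}}\;\theta^{-\frac{3+\nu}{2+6\nu}}.\tag{3}$$

When $\nu=0$ we require $\delta>0$, and every term with exponent $\pm1/\nu$ is read as zero.

Suppose that $\mathcal H$ is infinite-dimensional, $\kappa\ge4000$ and $\delta\le R/100$. We prove that, up to factors depending only on $\nu$, the optimal worst-case complexity of deterministic methods that call the oracle only in $\mathbb B_\delta$ is $\mathcal C$. In particular, its order is:

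(i) $\kappa^2(R/\delta)^{3/2}$ for $\nu=0$;

(ii) $\min\{\kappa,\sqrt{\kappa R/\delta}\}$ for $\nu=1$;

(iii) $\kappa^{(3+5\nu)/(2\nu(1+3\nu))}$ for $\nu>0$ and $\delta=0$.

With no restriction on the calls, the optimal order is $\kappa^{2/(1+3\nu)}$; see [10,11,14,15], and [8,12,13] for the complexity of proximal bundle methods. Item (ii) thus says that exact confinement removes the whole gain of acceleration, from $\sqrt\kappa$ back to $\kappa$.

The closest earlier results we know are of three kinds. Several methods for problems with unknown $D$ keep their iterates within a constant multiple of $D$ [4,6], whereas our question concerns multiples close to one. Exact confinement is possible when $f_*$ is known [3]. For convex quadratics, the distance of the conjugate gradient iterates from $x_0$ increases monotonically to $D$ [17]. The ball oracle of [5] is a different notion, since its small ball moves with the iterate. We are not aware of an earlier study of the complexity as a function of $\delta$.

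The contributions of this paper are:

- a two-cut bundle method that calls the oracle only in $\mathbb B_\delta$ and attains (3), using $L,\nu,\delta$ but none of $f_*,D,R,\varepsilon$;
- a matching lower bound, which holds even if the calls need only lie in the larger ball $B[x_0,D+\delta]$ and the method knows $R$ and $\varepsilon$.

Section 2 defines the model. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 proves the lower bound and states the main theorem.

### Notation

We translate the problem so that $x_0=0$. The closed ball with center $x$ and radius $r$ is $B[x,r]$. The linearization given by the oracle at $u$ is $f^L_u(x)=f(u)+\langle g_u,x-u\rangle$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\nu$. With

$$q(x):=\langle x,x-x_*\rangle,\qquad \Gamma:=\delta(D+\delta),$$

the function $q$ is convex and $\mathbb B_\delta=\{x: q(x)\le\Gamma\}$.

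## 2 Confined minimization problem

Let $\mathcal F_\nu(L,R)$ be the class of functions as in (1) that satisfy (2) and $D\le R$. A *method* chooses each point at which it calls the oracle as a deterministic function of the earlier answers. Its approximate solution is the best of these points.

A method is *$\delta$-confined* if all its calls lie in $\mathbb B_\delta$, for every $f\in\mathcal F_\nu(L,R)$ and every choice of subgradients by the oracle. It is *$\delta$-confined in norm* if the same holds with $B[0,D+\delta]$ in place of $\mathbb B_\delta$. Let $N(\varepsilon,\delta)$ be the least number of calls within which some $\delta$-confined method always finds a point with $f-f_*\le\varepsilon$. Define $N_{\rm norm}(\varepsilon,\delta)$ likewise. Clearly $N_{\rm norm}\le N$.

### 2.1 The case of a known level

The difficulty comes from not knowing $f_*$. To show this, we recall the accelerated level scheme of [6,11], written with the angular constraint of [1].

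**Proposition 1** *Given $\bar f\ge f_*$ and $K\ge1$, one can find $y\in\mathbb B_0$ with $f(y)\le\bar f+4LD^{1+\nu}K^{-(1+3\nu)/2}$ using $K$ oracle calls, all in $\mathbb B_0$.*

*Proof* Let $y_0=z_0=0$ and $\alpha_k=2/(k+1)$. Put $u_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1}$. Let $z_k$ be the projection of $0$ onto
$$\{x: f^L_{u_k}(x)\le\bar f,\ \langle z_{k-1},z_{k-1}-x\rangle\le0\},$$
and put $y_k=(1-\alpha_k)y_{k-1}+\alpha_kz_k$. By induction these sets contain $x_*$ and $q(z_k)\le0$. Hence all the points lie in $\mathbb B_0$. The angular constraint gives $\sum_k\|z_k-z_{k-1}\|^2\le D^2$. By (2),
$$f(y_k)-\bar f\le(1-\alpha_k)(f(y_{k-1})-\bar f)+L\alpha_k^{1+\nu}\|z_k-z_{k-1}\|^{1+\nu}.$$
Multiply by $k(k+1)$, sum over $k\le K$, and apply Hölder's inequality. □

So confinement costs at most a constant factor if $f_*$ is known. The same is true if $R$ is known and only the final answer must be confined: an unrestricted first phase supplies $\bar f$, as in the hybrid method of [1, Section 5.1].

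## 3 A confined proximal bundle method

The method follows the regularization path
$$x(t):=\arg\min\Phi_t,\qquad \Phi_t(x):=tf(x)+\tfrac12\|x\|^2,$$
as $t$ increases, in the tradition of iterative regularization [2]. It uses cut aggregation [7], the convex combinations of accelerated level methods [11], and an acceptance test with an absolute tolerance, in the spirit of [12,15]. The square-root spacing of the parameters is familiar from path approximation [9]. The new point is an estimate that confines all the intermediate oracle calls.

Let $g_0$ be the subgradient returned at $0$. Comparing $\Phi_t(x(t))$ with $\Phi_t(x_*)$ and with $\Phi_t(0)$ gives

$$\|x(t)\|\le\min\{D,\,2t\|g_0\|\}.\tag{4}$$

**Lemma 1** *Let $A\le f$ be affine with slope $-z/t$, where $t>0$. Then*

$$q(z)\le t\,(f_*-A(z))-m_t(z),\qquad m_t(z):=\frac{\nu}{1+\nu}\|z\|\Big(\frac{\|z\|}{Lt}\Big)^{1/\nu}.\tag{5}$$

*If $\nu=0$, the slope of $A$ has norm at most $L$.*

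*Proof* Let $p=-z/t$. Since $0\in\partial f(x_*)$, inequality (2) gives
$$A(x_*)+\langle p,h\rangle\le f_*+\frac{L}{1+\nu}\|h\|^{1+\nu}\quad\text{for all }h.$$
For $\nu=0$ this implies $\|p\|\le L$ and $A(x_*)\le f_*$. For $\nu>0$, take $h$ in the direction of $p$ with length $(\|p\|/L)^{1/\nu}$ to get $tA(x_*)\le tf_*-m_t(z)$. Finally, $q(z)=t(A(x_*)-A(z))$. □

### 3.1 The gap and the bundle step

The method stores a center $\hat x$, a parameter $t$, and an affine function $A\le f$ with slope $-z/t$. Put $\psi=tA(z)+\frac12\|z\|^2$. Then

$$tA(x)+\tfrac12\|x\|^2=\psi+\tfrac12\|x-z\|^2\quad\text{for all }x.\tag{6}$$

The *gap* of the pair $(\hat x,A)$ is $G:=\Phi_t(\hat x)-\psi$. By (6),

$$G=t\,(f(\hat x)-A(\hat x))+\tfrac12\|\hat x-z\|^2,\qquad \|z-x(t)\|\le\sqrt{2G}.\tag{7}$$

Given a new linearization $f^L_u$, let $f^M=\max\{A,f^L_u\}$ and

$$z^+:=\arg\min_x\Big\{f^M(x)+\frac{\|x\|^2}{2t}\Big\},\qquad A^+(x):=f^M(z^+)-\frac1t\langle z^+,x-z^+\rangle.\tag{8}$$

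The optimality condition and (6) yield

$$A^+\le f,\qquad f_u^L(z^+)\le A^+(z^+),\qquad \psi^+\ge\psi+\tfrac12\|z^+-z\|^2,\tag{9}$$

where $\psi^+=tA^+(z^+)+\frac12\|z^+\|^2$.

### 3.2 The algorithm

The constant $c\in(0,1/20]$ below depends only on $\nu$. It is fixed in Lemma 2.

**Algorithm 1** Confined proximal bundle algorithm

**Step 0.** (Initialization) Call the oracle at $0$, and stop if $g_0=0$. Let $t>0$ solve $Lt=\frac{c^2}{4}(t\|g_0\|+\delta)^{1-\nu}$. Set $A\leftarrow f_0^L$, $z\leftarrow-tg_0$ and $\hat x\leftarrow z$. Call the oracle at $\hat x$.

**Step 1.** (New cycle) Compute
$$\rho=\|z\|+\delta,\quad Q=Lt\rho^{\nu-1},\quad \eta=c\,\min\{1,\ \delta/\rho+Q^{-1/\nu}\}^{1/2},\quad s=\eta\rho.$$
Then set $t\leftarrow(1+\eta)t$, $z\leftarrow(1+\eta)z$, $n\leftarrow0$ and $\gamma\leftarrow1$.

**Step 2.** (New cut) Let $\alpha=\min\{\eta,1/(n+1)\}$. Call the oracle at $u=(1-\alpha)\hat x+\alpha z$ and compute $z^+,A^+$ by (8).

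**Step 3.** (Acceptance test) Call the oracle at $x^+=(1-\alpha)\hat x+\alpha z^+$. If

$$f(x^+)\le(1-\alpha)f(\hat x)+\alpha\Big(A^+(z^+)+\frac{s^2}{8t}\Big),\tag{10}$$

set $\hat x\leftarrow x^+$ and $\gamma\leftarrow(1-\alpha)\gamma$ (*serious step*). Otherwise set $n\leftarrow n+1$ (*null step*).

**Step 4.** (Aggregation) Set $(A,z)\leftarrow(A^+,z^+)$. If $\gamma\le1/16$, go to Step 1. Otherwise go to Step 2.

The equation in Step 0 has a unique positive solution. Indeed, $Lt(t\|g_0\|+\delta)^{\nu-1}$ increases with $t$, from $0$ to $+\infty$ if $\nu>0$, and from $0$ to $L/\|g_0\|\ge1$ if $\nu=0$.

## 4 Convergence analysis

A *cycle* lasts from one execution of Step 1 to the next. We write $t^\circ,z^\circ$ for the values of $t,z$ on entering Step 1. The *pairs of the cycle* are the pairs $(\hat x,A)$ and $(\hat x,A^+)$ present in its executions of Step 2.

### 4.1 Confinement

**Lemma 2** *If $c$ is small enough, depending only on $\nu$, every cycle has the following properties.*

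(a) *On entering Step 1, $G\le s^2/2$ and $\rho\le2(\|x(t^\circ)\|+\delta)$.*

(b) *Every pair of the cycle, with its associated point $z$, satisfies*
$$G\le2s^2,\qquad t\,(f(\hat x)-A(z))\le3s\rho,\qquad \Gamma+m_t(z)\ge20s^2.$$
*The last inequality also holds for $(t^\circ,z^\circ)$.*

(c) *The values of $\eta^2$ and $s^2$ in the next cycle are between half and twice their present values.*

*Proof* Consider first the initial cycle, where $Q=c^2/4$. If $\nu>0$, then $\eta=c$. If $\nu=0$, then $\delta/\rho=1-t^\circ\|g_0\|/\rho\ge1-Q\ge1/2$. In both cases $s^2\ge c^2\rho^2/2$. By (2) and (7),
$$G\le Lt^\circ\rho^{1+\nu}=Q\rho^2\le s^2/2.$$

Now suppose that a cycle is entered with $G\le s^2/2$. By (7), $\|z^\circ\|\le\|x(t^\circ)\|+s$. Since $s\le\rho/2$, this proves (a). By (7) again, the update in Step 1 leaves a gap of at most $2G+\eta^2\|z^\circ\|^2\le2s^2$.

Replacing $A$ by $A^+$ does not increase the gap. At a serious step, (10) and convexity of the squared norm give
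$$\Phi_t(x^+)-\psi^+\le(1-\alpha)(\Phi_t(\hat x)-\psi^+)+\alpha s^2/8.$$
Hence $G\le2\gamma s^2+(1-\gamma)s^2/8$ throughout the cycle. This is at most $2s^2$, and at most $s^2/4$ when the cycle ends.

All points $z$ of the cycle are therefore within $2s$ of $x(t)$. The first of them is within $s$ of $z^\circ$, so

$$\|z-z^\circ\|\le5s\le5c\rho.\tag{11}$$

Consequently,
$$t(f(\hat x)-A(z))=t(f(\hat x)-A(\hat x))+\langle z,z-\hat x\rangle\le2s^2+2s(\rho+5s)\le3s\rho.$$

For the last inequality of (b) there are two cases. If $\rho\le2\delta$, then $s^2\le4c^2\Gamma$. Otherwise (11) gives $\|z\|\ge\rho/4$. Also $t\le2t^\circ$, and $\delta\rho\le2\Gamma$ by (a) and (4). Thus
$$s^2\le c^2(\delta\rho+\rho^2Q^{-1/\nu})\le c^2\big(2\Gamma+C_\nu m_t(z)\big),$$
where $C_0=0$ and $C_\nu=4\cdot8^{1/\nu}(1+\nu)/\nu$ for $\nu>0$. The same estimates apply to $(t^\circ,z^\circ)$. This proves (b) for small $c$.

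Finally, from one cycle to the next, $\rho$ is multiplied by a number in $[1-5c,1+5c]$, and $t^\circ$ by a number in $[1,1+c]$. The formulas of Step 1 then give (c) for small $c$. The final gap, at most $s^2/4$, is therefore at most half the next value of $s^2$. This closes the induction. □

We fix such a constant $c$ from now on.

**Proposition 2** *Every oracle call of Algorithm 1 lies in $\mathbb B_\delta$.*

*Proof* We introduce a number $w$ that lags behind $t$. Set $w=t$ in Step 0, and replace $w$ by $w^+=(1-\alpha)w+\alpha t$ at each serious step. Define
$$W:=q(\hat x)+w\,(f(\hat x)-f_*)\ \ge\ q(\hat x).$$
We claim that, on entering each cycle,

$$0\le t^\circ-w\le\eta t^\circ,\qquad W\le\Gamma-6s^2.\tag{12}$$

Initially $w=t^\circ$ and $\hat x=z^\circ$. Lemmas 1 and 2 give $W\le G-m_{t^\circ}(z^\circ)\le\Gamma-6s^2$. In particular, both calls of Step 0 lie in $\mathbb B_\delta$.

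Suppose that (12) holds. During the cycle we then have $0\le t-w\le2\eta t$. Consider a serious step, and let $h=A^+(z^+)-f_*$. Convexity of $q$, (5) and (10) give
$$\begin{aligned}
q(x^+)&\le(1-\alpha)q(\hat x)-\alpha th-\alpha m_t(z^+),\\
f(x^+)-f_*&\le(1-\alpha)(f(\hat x)-f_*)+\alpha h+\alpha s^2/(8t).
\end{aligned}$$
Add $w^+$ times the second inequality to the first. Since $(1-\alpha)(w^+-w)=\alpha(t-w^+)$ and $w^+\le t$, we obtain
$$\begin{aligned}
W^+&\le(1-\alpha)W+\alpha\Big[(t-w^+)\big(f(\hat x)-A^+(z^+)\big)+\frac{s^2}8-m_t(z^+)\Big]\\
&\le(1-\alpha)W+\alpha(\Gamma-13s^2).
\end{aligned}$$
The second line uses Lemma 2(b), which bounds the first term in the bracket by $2\eta\cdot3s\rho=6s^2$.

Hence $W\le\Gamma-6s^2$ throughout the cycle. At its end $\gamma\le1/16$, so $W\le\Gamma-12s^2$ and $t-w\le\eta t/8$. Lemma 2(c) now gives (12) for the next cycle.

Each call in a cycle is made at a point $(1-\alpha)\hat x+\alpha z$ associated with a pair of the cycle. By (5) and Lemma 2(b), $q(z)\le t(f(\hat x)-A(z))\le3s\rho$. As $\alpha\le\eta\le1/2$,
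$$q\big((1-\alpha)\hat x+\alpha z\big)\le(1-\alpha)(\Gamma-6s^2)+3s^2\le\Gamma.\qquad\square$$

### 4.2 Length of a cycle

**Lemma 3** *The number of oracle calls in a cycle is $\lesssim(Q\eta^{\nu-1})^{2/(1+3\nu)}$.*

*Proof* By (2) and (9),
$$f(x^+)\le(1-\alpha)f(\hat x)+\alpha A^+(z^+)+L\alpha^{1+\nu}\|z^+-z\|^{1+\nu}.$$
At the $i$-th null step we have $\alpha\le1/i$. The failure of (10) therefore implies
$$\|z^+-z\|^{1+\nu}>\frac{i^\nu s^2}{8Lt}.$$
On the other hand, $\psi$ never exceeds $\min\Phi_t$, and the gap after Step 1 is at most $2s^2$. By (9), the sum of $\|z^+-z\|^2$ over the cycle is at most $4s^2$. So the number $n$ of null steps satisfies
$$n^{\frac{1+3\nu}{1+\nu}}\le2\sum_{i=1}^n i^{\frac{2\nu}{1+\nu}}\le8\,(8Lts^{\nu-1})^{\frac2{1+\nu}}.$$
Since $Lts^{\nu-1}\le2Q\eta^{\nu-1}$, we get $n\lesssim(Q\eta^{\nu-1})^{2/(1+3\nu)}$.

Each serious step has $\alpha\ge1/(\eta^{-1}+n+1)$. Hence there are $\lesssim\eta^{-1}+n$ serious steps, and it remains to bound $\eta^{-1}$.

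Lemma 2(a) and (4) give $\rho\le4(t^\circ\|g_0\|+\delta)$. As $t^\circ$ is at least its initial value, it follows that $Q\ge c^2/16$. The definition of $\eta$ then gives $\eta^{-2\nu}\lesssim\max\{1,Q\}\lesssim Q$. Therefore
$$\eta^{-1}\le\eta^{-\frac{2(1+\nu)}{1+3\nu}}\lesssim(Q\eta^{\nu-1})^{\frac2{1+3\nu}}.\qquad\square$$

### 4.3 Complexity

**Proposition 3** *Let $R\ge\max\{D,\delta\}$ and $\varepsilon>0$. The cycles entered with $f(\hat x)-f_*>\varepsilon$ make $\lesssim\mathcal C$ oracle calls in total. Hence Algorithm 1 finds an $\varepsilon$-solution within $\lesssim1+\mathcal C$ calls.*

*Proof* Consider such a cycle. We have $\rho\le4R$, and $\|\hat x-x_*\|\le2R$ by Proposition 2. Since $A(x_*)\le f_*$, on entry
$$t^\circ\varepsilon<t^\circ(f(\hat x)-A(x_*))\le G+\langle z^\circ,x_*-\hat x\rangle\le4R\rho.$$
Put $T=R^2/\varepsilon$. Then $t^\circ\le16T$ and
$$Q=L(t^\circ)^\nu(t^\circ/\rho)^{1-\nu}\lesssim\kappa\,(t^\circ/T)^\nu\lesssim\kappa.$$
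It follows that $\theta\lesssim\eta^2$.

By Lemma 3, the cycle makes $\lesssim\eta E$ calls, where $E=Q^{2/(1+3\nu)}\eta^{-(3+\nu)/(1+3\nu)}$. If $\nu>0$, the estimates above give
$$E\lesssim\mathcal C\,(t^\circ/T)^\beta,\qquad\beta=\frac{2\nu}{1+3\nu}.$$
If $\nu=0$, then $\eta^2=c^2\delta/\rho$ and $E=c^{-3}Q^{1/2}(Lt^\circ/\delta)^{3/2}$. The same bound then holds with $\beta=3/2$.

Finally, $\eta(t^\circ)^\beta\lesssim((1+\eta)t^\circ)^\beta-(t^\circ)^\beta$. The intervals $[t^\circ,(1+\eta)t^\circ)$ of these cycles are disjoint and contained in $[0,32T]$. Summing proves the result. □

With zero margin we also recover the strong convergence property of [1].

**Corollary 1** *Let $\nu>0$, $\delta=0$ and $g_0\neq0$. The centers at the beginnings of the cycles converge strongly to $x_*$.*

*Proof* By Proposition 3 their values tend to $f_*$. Each weak cluster point is thus a solution of norm at most $D$, and so equals $x_*$. Now use $\|\hat x-x_*\|^2=q(\hat x)+\langle x_*,x_*-\hat x\rangle$ and $q(\hat x)\le0$. □

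## 5 A matching lower bound

We use the resisting oracle of Nemirovsky and Yudin [14], with smoothing by infimal convolution as in [10]. The new ingredient is to attach the hidden directions to tangents of a parabola, at points that advance slowly. Old cuts then become slack. After every call, the answers remain consistent with a solution so close to the origin that a confined method cannot overtake the tangency point.

In this section $\mathcal H$ is infinite-dimensional, $\kappa\ge4000$ and $\delta\le R/100$. Rescaling variables and values preserves $\kappa$ and $\delta/R$, so we may assume $R=1$ and $L=4$.

### 5.1 The hard functions

Set
$$\lambda=16\varepsilon=64/\kappa,\qquad\zeta=\lambda^{1/\nu},\qquad\Delta=\delta+\zeta.$$
Both $\lambda$ and $\Delta$ lie in $(0,1/36]$. Define
$$n=\Big\lfloor\big(36\lambda\Delta^{\frac{1-\nu}2}\big)^{-\frac2{1+3\nu}}\Big\rfloor\ge1,\qquad K=\Big\lfloor\frac{n}{12\sqrt\Delta}\Big\rfloor,\qquad b=6\sqrt{n\Delta},\qquad\sigma=\frac\Delta n.$$
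The choice of $n$ ensures that

$$\lambda b^{1+\nu}\le\sigma^\nu.\tag{13}$$

Let $\varphi(\xi)=\frac12(1-\xi)^2$. For $1\le k\le K$, let $\tau_k=\frac14+3k\sqrt\Delta/n\in[\frac14,\frac12]$. The tangent to $\varphi$ at $\tau_k$ is
$$h_k(\xi)=\varphi(\xi)-\tfrac12(\xi-\tau_k)^2,$$
and its slope lies in $[-1,0]$. For orthonormal vectors $e,v_1,\dots,v_K$, put
$$a_k(x)=h_k(\langle e,x\rangle)+b\langle v_k,x\rangle-k\sigma,\qquad \ell_k=\varphi(\tau_k)-(k+1)\sigma.$$
The levels $\ell_k$ decrease with $k$, and

$$\ell_k\ge\tfrac18-\tfrac1{12}\sqrt\Delta-\Delta\ge\tfrac1{12}.\tag{14}$$

**Lemma 4** *For $1\le k\le K$, the function $\max\{a_1,\dots,a_k,\ell_k\}$ has a minimizer of norm at most $\tau_k-\Delta$.*

*Proof* Let
$$z=(\tau_k-2\Delta)e-\frac{3\Delta}{b}\sum_{\max\{0,k-n\}<i\le k}v_i.$$
For $i\le k$ and $d=k-i$, the bound $h_i(\tau_k-2\Delta)\le h_i(\tau_k)+2\Delta$ gives
$$a_i(z)-\ell_k\le b\langle v_i,z\rangle+\Delta\Big(2+\frac{d+1}{n}-\frac{9d^2}{2n^2}\Big).$$
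If $d<n$, the first term is $-3\Delta$ and the second is at most $3\Delta$. If $d\ge n$, the first term is zero and the second is negative. So $z$ is a minimizer. Moreover,
$$\|z\|^2\le(\tau_k-2\Delta)^2+\Delta/4\le(\tau_k-\Delta)^2,$$
because $2\tau_k-3\Delta\ge1/4$. □

Next we smooth. Let $P$ be $\lambda$ times a maximum of some of the $a_k$ and possibly a constant.

If $\nu=0$, put $\widetilde P=P$. By (13) this function is 2-Lipschitz, so it satisfies (2) with $L=4$.

If $\nu>0$, write $x^\perp=x-\langle e,x\rangle e$ and put

$$\widetilde P(x)=\min_y\{P(y)+\omega(x-y)\},\qquad\omega(x)=\frac{|\langle e,x\rangle|^{1+\nu}+\|x^\perp\|^{1+\nu}}{1+\nu}.\tag{15}$$

The map $x\mapsto\|x\|^{\nu-1}x$ is $\nu$-Hölder with constant $2^{1-\nu}$ [16], so $\omega$ satisfies (2) with $L=4$. The minimizer $y$ in (15) exists and is unique, and $g=\nabla\omega(x-y)$ belongs to $\partial P(y)$. The inequality $\widetilde P(x+h)\le P(y)+\omega(x+h-y)$ shows that the convex function $\widetilde P$ has gradient $g$ at $x$ and satisfies (2) with $L=4$. Also, $P$ and $\widetilde P$ have the same infimum and the same minimizers.

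Since $g$ is a convex combination of the slopes of $P$, we have $|\langle e,g\rangle|\le\lambda$ and $\|g^\perp\|\le\lambda b$. Inverting $\nabla\omega$ and using (13), we find

$$|\langle e,x-y\rangle|\le\zeta,\qquad b\,\|(x-y)^\perp\|\le\sigma.\tag{16}$$

Furthermore, $x-y$ lies in the span of $e$ and of the vectors $v_k$ occurring in $P$. For $\nu=0$ these last facts hold with $y=x$.

### 5.2 The resisting oracle

**Proposition 4** *Under the assumptions of this section, $N_{\rm norm}(\varepsilon,\delta)>K$.*

*Proof* We may assume $K\ge1$. Fix a method that is $\delta$-confined in norm, and a unit vector $e$. If the method stops early, let it repeat its last call.

When the method makes its $k$-th call, at $x_k$, choose a unit vector $v_k$ orthogonal to $e,v_1,\dots,v_{k-1}$ and to $x_1,\dots,x_k$. Let $P_k=\lambda\max_{i\le k}a_i$. Answer with the value and the least-norm subgradient of $\widetilde P_k$ at $x_k$. Let $y_k$ be the corresponding minimizer in (15), or $y_k=x_k$ if $\nu=0$.

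We prove by induction that

$$\|x_k\|\le\tau_k-\zeta\qquad(1\le k\le K).\tag{17}$$

The first call does not depend on $f$, and $f\equiv0$ has $D=0$. Hence $\|x_1\|\le\delta\le\tau_1-\zeta$.

Suppose that (17) holds up to $k$. We claim that, for every $\ell\le\ell_k$, the first $k$ answers are correct for $\widetilde P$, where
$$P=\lambda\max\{a_1,\dots,a_k,\ell\}.$$
Fix $i\le k$ and put $\xi=\langle e,y_i\rangle$. By (16) and (17), $\xi\le\tau_i$. As $v_i\perp x_i$, (16) also gives

$$a_i(y_i)\ge h_i(\xi)-(i+1)\sigma\ge\ell_i\ge\ell.\tag{18}$$

For $i<j\le k$ we have $v_j\perp y_i$ and $\xi\le\tau_i\le\tau_j$. Therefore
$$a_j(y_i)=h_j(\xi)-j\sigma\le h_i(\xi)-(i+1)\sigma\le a_i(y_i).$$
Thus $P\ge P_i$, with equality at $y_i$. If $\nu>0$, the point $y_i$ remains the minimizer in (15), so the value and the gradient at $x_i$ are unchanged. If $\nu=0$, the first inequality in (18) is strict, so $P=P_i$ near $x_i$. This proves the claim.

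Take $\ell=\ell_k$. By Lemma 4, the function $\widetilde P$ belongs to $\mathcal F_\nu(4,1)$ and has $D\le\tau_k-\Delta$. The method must be confined on this function. So, if $k<K$,
$$\|x_{k+1}\|\le\tau_k-\Delta+\delta\le\tau_{k+1}-\zeta,$$
which completes the induction.

Finally, apply the claim with $k=K$ and $\ell=0$. The resulting function $f$ has minimum value $0$, attained at $e$, so $f\in\mathcal F_\nu(4,1)$. By (14) and (18),
$$f(x_i)\ge P_i(y_i)\ge\lambda/12>\varepsilon\qquad\text{for all }i\le K.\qquad\square$$

### 5.3 Optimal complexity

The two bounds combine into our main result.

**Theorem 1** *Let $\mathcal H$ be infinite-dimensional, $\nu\in[0,1]$, $\kappa\ge4000$ and $0\le\delta\le R/100$, with $\delta>0$ if $\nu=0$. Then, for deterministic first-order methods on $\mathcal F_\nu(L,R)$,*
$$\mathcal C\lesssim N_{\rm norm}(\varepsilon,\delta)\le N(\varepsilon,\delta)\lesssim\mathcal C,$$
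*where $\mathcal C$ is given by (3). Algorithm 1 attains the upper bound.*

*Proof* Propositions 2 and 3 give the upper bound, since $\mathcal C\ge1$. Proposition 4 gives
$$N_{\rm norm}(\varepsilon,\delta)\ge\frac{n}{12\sqrt\Delta}\ge\frac1{24}(36\lambda)^{-\frac2{1+3\nu}}\,\Delta^{-\frac{3+\nu}{2+6\nu}}.$$
To conclude, recall that $\lambda=64/\kappa$ and hence $\Delta\lesssim\theta$. □

**Corollary 2** *Let $\mathcal H$ be infinite-dimensional and $LR^2/\varepsilon\ge4000$. Consider a deterministic first-order method that, on $\mathcal F_1(L,R)$, never calls the oracle farther from $x_0$ than the nearest minimizer. It needs $\Omega(LR^2/\varepsilon)$ calls in the worst case, and this order is attained with all calls in $\mathbb B_0$.*

## 6 Concluding Remarks

Placing the final answer in the ball of [1] does not change the order of the oracle complexity. Keeping every call near that ball does, unless the optimal value is known. In the range of Theorem 1, the extra factor is $(R/\delta)^{3/2}$ for nonsmooth problems. For smooth problems it is $(R/\delta)^{1/2}$, until acceleration is lost altogether.

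Confinement is required for the whole run, including calls made after the method has found a good point without knowing it. The lower bound exploits exactly this uncertainty. Its proof needs only dimension $2K+1$, while the upper bound holds in every dimension.

We have not treated randomized methods, constraints or fixed low dimension. The constants in Algorithm 1 were chosen for the proofs, and we make no claim about its practical speed.
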